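# Optimal set-consistency radii and second-order accuracy of Gaussian SVDD

Claude

*Autonomous unpublished manuscript*

***Abstract*— Aubin-Frankowski and Petit proved that Gaussian Support Vector Data Description (SVDD), with bandwidth $\sigma$ and $N$ data points in $\mathbb R^d$, accepts no point farther from the data than $\sigma\sqrt{2\ln N}$, or than their diameter. This article finds the best possible constants in both bounds, for all $d\ge2$ and $N\ge3$. The optimal multiple of $\sigma$ is given by an energy problem on the sphere. It stays bounded as $N$ grows, and its square is within $4$ of $\min(2\ln N,\kappa d)$, where $\kappa\approx1.6524$. For $\epsilon$-dense data in a set satisfying a rolling ball condition, the Hausdorff error is then shown to be $O(\epsilon+\sigma^2)$ up to logarithmic factors. The exponent $2$ is optimal.**

## I. Introduction

Kernel methods can describe a control system from its recorded trajectories. When the input is unknown, the system is modelled by a differential inclusion

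$$q'(t)\in\mathcal F(q(t)),\qquad K\triangleq\{(q,q')\mid q'\in\mathcal F(q)\}\subset\mathbb R^d,\quad d=2n.$$

Aubin-Frankowski and Petit [1] proposed to learn the graph $K$ from a set $X_N$ of $N$ samples with the SVDD algorithm [2]. Their main result, [1, Proposition 1], concerns the estimate $K_\sigma$ given by the Gaussian kernel of bandwidth $\sigma$. Its proof shows that

$$K_\sigma\subset X_N+B(0,\sigma\sqrt{2\ln N}),\qquad K_\sigma\subset X_N+B(0,\operatorname{diam}X_N).\tag{1}$$

The first radius diverges as data accumulate, and neither radius uses the geometry of $K$. We ask how far $K_\sigma$ can actually extend, first for arbitrary data and then for regular graphs.

Related work is mostly statistical. The Gaussian one-class SVM [3], which is equivalent to SVDD, has been analysed in a regularized form as an estimator of density level sets [4]. Guarantees for other set estimators are given in [5], [6], [7], and in [8] for reachable sets. Closer to our question, Ugaheri's maximum principle [9] bounds a radial potential by a dimensional multiple of its supremum on the support. Covering arguments of that kind remove $N$ from (1), but do not give the best constant. Zickert and Yarman [10] showed that the modes of a Gaussian mixture with common covariance $\sigma^2I$ lie within $\sigma\sqrt d$ of its centers, whereas we must locate a whole superlevel set. The minimum-energy problem behind SVDD also governs high minima of Gaussian fields [11], [12], and the configuration of a sphere and its center is studied in [11].

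We prove two main results, which to our knowledge are new.

- Proposition 1 gives the optimal form of both inclusions in (1). The key step shows that the worst data lie on a sphere centered at the tested point.
- Proposition 2 shows that, on regular sets, the error due to the bandwidth is of order $\sigma^2$ rather than $\sigma$, up to logarithms. Proposition 3 gives the corresponding lower bound.

All statements are deterministic, so they apply to dependent samples collected along trajectories.

Section II recalls SVDD and introduces the spherical energy. Section III contains the results and their proofs. Section IV evaluates the constants for the detection of transportation modes.

## II. Approximating sets with SVDD

### A. Notations

Throughout, $d\ge2$, $N\ge3$, and $X_N\subset\mathbb R^d$ is a nonempty set of at most $N$ points. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $\mathrm{co}$ for the convex hull and $d_H$ for the Hausdorff distance. The uniform probability measure on the unit sphere $\mathbb S^{d-1}$ is $\omega$, and $I_s$ is the modified Bessel function of the first kind.

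### B. The SVDD estimate as a potential

Let $k_\sigma(x)\triangleq e^{-|x|^2/(2\sigma^2)}$ and $k\triangleq k_1$. The center of the SVDD ball is $f=\sum_i\alpha_ik_\sigma(\cdot-x_i)$, where the probability vector $\alpha$ minimizes

$$\|f\|^2=\sum_{i,j}\alpha_i\alpha_jk_\sigma(x_i-x_j).$$

Let $S\triangleq\{x_i\mid\alpha_i>0\}$ be the set of support vectors. Let $\mu$ be the measure with mass $\alpha_i/\|f\|^2$ at $x_i$, and let $U\triangleq k_\sigma*\mu=f/\|f\|^2$. In any dimension, the optimality conditions give (see [1, Lemma 1] and its proof)

$$U\ge1\text{ on }X_N,\qquad U=1\text{ on }S,\qquad K_\sigma=\{y\mid U(y)\ge1\}.\tag{2}$$

The construction commutes with isometries, and with dilations applied to both the data and $\sigma$. We may therefore take $\sigma=1$ in the proofs.

### C. An energy problem on the sphere

For $z\ge0$, define

$$E_{d,N}(z)\triangleq\min\sum_{i,j\le N}\beta_i\beta_j\,e^{z(\theta_i\cdot\theta_j-1/2)},\tag{3}$$

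where the minimum is over $\theta_1,\dots,\theta_N\in\mathbb S^{d-1}$ and probability vectors $\beta$. The continuous counterpart of (3) is

$$E_d(z)\triangleq\iint e^{z(\theta\cdot\theta'-1/2)}\,d\omega\,d\omega=e^{-z/2}\,\Gamma(d/2)\,(2/z)^{d/2-1}I_{d/2-1}(z).$$

This function is strictly convex, tends to infinity, and satisfies $E_d(0)=1$ and $E_d'(0)=-1/2$.

**Definition 1.** We denote by $\rho_d$ the unique $r>0$ with $E_d(r^2)=1$, and set

$$\rho_{d,N}\triangleq\sup\{r\ge0\mid E_{d,N}(r^2)\le1\}.$$

We also use $A(t)\triangleq2t/(1+W)$, where $W=\sqrt{1+4t^2}$, and

$$\psi(t)\triangleq\int_0^t\Big(A(s)-\frac12\Big)ds=\frac12\Big(W-1-\ln\frac{1+W}2-t\Big).$$

The function $\psi$ is strictly convex and has a unique positive zero $\kappa\approx1.6524$.

## III. Theoretical guarantees on set estimation

### A. Main result for arbitrary data

The first lemma moves all centers of a Gaussian mixture onto one sphere.

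**Lemma 1** (Radial projection)**.** *Let $r\ge\sqrt2$ and $\lambda\ge1$. Let $f=\sum_j\alpha_jk(\cdot-x_j)$ be a finite nonempty sum, with $\alpha_j>0$, $x_j=s_j\theta_j$, $s_j\ge r$ and $\theta_j\in\mathbb S^{d-1}$. If $f(x_i)\le\lambda f(0)$ for all $i$, then some probability vector $\beta$ satisfies*

$$\sum_{i,j}\beta_i\beta_j\,e^{r^2(\theta_i\cdot\theta_j-1/2)}\le\lambda.$$

*Proof.* The numbers $p_j\triangleq\alpha_jk(x_j)/f(0)$ sum to one, and the hypothesis reads

$$\forall i,\qquad\sum_jp_j\,e^{x_i\cdot x_j-|x_i|^2/2}\le\lambda.\tag{4}$$

For $s\ge\sqrt2$ and $t=s+h$ with $h\ge0$, we have

$$\begin{aligned}e^{st/2}\big(e^{-s^2/2}+e^{-t^2/2}\big)&=e^{sh/2}+e^{-sh/2}e^{-h^2/2}\\&\ge2\cosh(sh/2)-h^2/2\\&\ge2+(s^2-2)h^2/4\ \ge\ 2.\end{aligned}$$

Multiply (4) by $p_i$, sum over $i$, and symmetrize in $(i,j)$. The last inequality gives

$$\sum_{i,j}p_ip_j\,e^{s_is_j(\theta_i\cdot\theta_j-1/2)}\le\lambda.\tag{5}$$

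Set $v_{ij}\triangleq\lambda^{-1}e^{r^2(\theta_i\cdot\theta_j-1/2)}$ and $b_{ij}\triangleq s_is_j/r^2\ge1$. By $\lambda\ge1$ and Bernoulli's inequality,

$$\lambda^{-1}e^{s_is_j(\theta_i\cdot\theta_j-1/2)}\ge v_{ij}^{\,b_{ij}}\ge1+b_{ij}(v_{ij}-1).$$

Hence (5) implies $\sum_{i,j}p_is_i\,p_js_j\,(v_{ij}-1)\le0$. It remains to take $\beta_i$ proportional to $p_is_i$. □

We next evaluate $\rho_{d,N}$. Following [13], a subset of $\mathbb S^{d-1}$ is a *sharp configuration* if, for some $m$, it is a spherical $(2m-1)$-design with $m$ inner products between distinct points. Examples are the regular $N$-gon for $d=2$, the centered regular simplex for $N\le d+1$, and the cross-polytope for $N=2d$.

**Lemma 2** (Values of the radius)**.** *The following properties hold.*

*a) $\{z\ge0\mid E_{d,N}(z)\le1\}=[0,\rho_{d,N}^2]$, with $E_{d,N}(\rho_{d,N}^2)=1$ and $\rho_{d,N}^2>2$.*

*b) The sequence $(\rho_{d,N})_N$ is nondecreasing and tends to $\rho_d$.*

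*c) We have $\kappa(d-1)\le\rho_d^2\le\kappa d$ and*

$$\min(2\ln N,\kappa d)-4\le\rho_{d,N}^2\le\min(2\ln N,\kappa d).\tag{6}$$

*d) A sharp configuration of $N$ points, with equal weights, attains the minimum in (3) for every $z$.*

*Proof.* a) Each sum in (3) is convex in $z$ and equals $1$ at $z=0$. The set in question is thus an interval containing $0$. The function $E_{d,N}$ is continuous by compactness, and the diagonal terms give $E_{d,N}(z)\ge e^{z/2}/N$. So the interval is closed, $\rho_{d,N}^2\le2\ln N$, and $E_{d,N}(\rho_{d,N}^2)=1$. An equilateral triangle gives $E_{d,N}(2)\le(e+2e^{-2})/3<1$.

b) Monotonicity holds because zero weights are allowed. The kernel in (3) is positive definite, and its integral against $\omega$ in one variable is constant. Hence $\omega$ minimizes the energy among probability measures. In the other direction, average over independent uniform points with equal weights. These two facts give

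$$E_d(z)\le E_{d,N}(z)\le E_d(z)+e^{z/2}/N.\tag{7}$$

Since $E_d<1$ on $(0,\rho_d^2)$ and $E_d>1$ beyond $\rho_d^2$, the limit follows.

c) We have $(\ln E_d)'=I_{d/2}/I_{d/2-1}-1/2$. The bounds of Amos [14] state that, for $d\ge2$ and $z>0$,

$$A(z/d)\le I_{d/2}(z)/I_{d/2-1}(z)\le A(z/(d-1)).$$

Integrating them gives

$$d\,\psi(z/d)\le\ln E_d(z)\le(d-1)\,\psi(z/(d-1)).$$

This proves the bounds on $\rho_d^2$, and hence the upper bound in (6).

Let $z$ be the left side of (6). By a), we may assume $z>2$. Also $\kappa(d-1)-z\ge4-\kappa>2$. As $\psi(\kappa/2)\approx-0.139<-\kappa/14$, convexity gives $\psi(t)\le-\min(t,\kappa-t)/7$ on $[0,\kappa]$. Then (7) yields $E_{d,N}(z)\le e^{-2/7}+e^{-2}<1$.

d) We use the linear programming bound with weights, as in [15]. Let $\varphi(t)=e^{z(t-1/2)}$, whose derivatives are all nonnegative. For such a function and a sharp configuration, Cohn and Kumar [13, proof of Theorem 1.2] construct a polynomial $P\le\varphi$ on $[-1,1]$ of degree at most $2m-1$. It is positive definite on the sphere and equals $\varphi$ at the $m$ inner products. For any points and weights,

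$$\begin{aligned}\sum_{i,j}\beta_i\beta_j\varphi(\theta_i\cdot\theta_j)&\ge\sum_{i,j}\beta_i\beta_jP(\theta_i\cdot\theta_j)+(\varphi(1)-P(1))\sum_i\beta_i^2\\&\ge\iint P(\theta\cdot\theta')\,d\omega\,d\omega+\frac{\varphi(1)-P(1)}N.\end{aligned}$$

Both steps are equalities for the sharp configuration with equal weights. □

**Proposition 1** (Main result: Optimal set-consistency radii)**.** *For every $X_N$ and every $\sigma>0$,*

$$i):\quad K_\sigma\subset X_N+B(0,\rho_{d,N}\,\sigma),\tag{8}$$

$$ii):\quad K_\sigma\subset X_N+B\Big(0,\sqrt{1-\tfrac1{\min(d,N)}}\,\operatorname{diam}X_N\Big).\tag{9}$$

*Moreover, for $r>\rho_{d,N}$,*

$$\operatorname{dist}(y,X_N)\ge r\sigma\ \Longrightarrow\ U(y)\le1/E_{d,N}(r^2)<1.\tag{10}$$

*For each $d$ and $N$, none of the constants in (8)–(10) can be decreased. Those in (8) and (10) are attained for every $\sigma$.*

*Proof.* Take $\sigma=1$ and $y=0$. Suppose $\operatorname{dist}(0,X_N)\ge r>\rho_{d,N}$. By (2) and Lemma 2a), Lemma 1 applies to the support vectors with $\lambda=\max(1,1/U(0))$. It gives $1<E_{d,N}(r^2)\le\lambda$. This proves (10), and therefore (8).

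For optimality, fix $r\ge\rho_{d,N}$, take a minimizer of (3) at $z=r^2$, and let $X_N=\{r\theta_i\}_i$. Since $k(r\theta_i-r\theta_j)=e^{r^2(\theta_i\cdot\theta_j-1)}$, we have

$$\|f\|^2=e^{-r^2/2}E_{d,N}(r^2),\qquad f(0)=e^{-r^2/2}.$$

Thus $U(0)=1/E_{d,N}(r^2)$. For $r=\rho_{d,N}$, the origin belongs to $K_\sigma$ and is at distance $\rho_{d,N}$ from the data.

To prove (9), suppose $0\in K_\sigma$ and set $D=\operatorname{diam}X_N$. Relation (4), whose derivation does not use $s_j\ge r$, holds on $S$ with $\lambda=1$. By Jensen's inequality, the point $\bar x=\sum_jp_jx_j\in\mathrm{co}(S)$ satisfies

$$\forall x_i\in S,\qquad 2\,x_i\cdot\bar x\le|x_i|^2.\tag{11}$$

Replace $\bar x$ by $t\bar x$, where $t\in[0,1]$ is minimal subject to $t\bar x\in\mathrm{co}(S)$. This preserves (11). Write the new $\bar x$ as a convex combination $\sum_i\beta_ix_i$ of $m$ points of $S$. As in the usual proof of Jung's theorem,

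$$V\triangleq\sum_i\beta_i|x_i-\bar x|^2=\frac12\sum_{i,j}\beta_i\beta_j|x_i-x_j|^2\le\frac{D^2}2\Big(1-\frac1m\Big),$$

and $\operatorname{dist}(0,X_N)^2\le\sum_i\beta_i|x_i|^2=V+|\bar x|^2$.

If $\bar x=0$, this is at most $D^2/2$, which suffices. Otherwise $\bar x$ lies on the boundary of $\mathrm{co}(S)$ in $\mathbb R^d$. Carathéodory's theorem in a supporting hyperplane then allows $m\le\min(d,N)$. By (11), $|x_i-\bar x|\ge|\bar x|$ on $S$, so $V+|\bar x|^2\le2V$. This proves (9).

Finally, take a regular simplex with $m=\min(d,N)$ vertices and edge length $D$. Its SVDD weights are equal. It lies in a hyperplane, so for each $r$ above its circumradius some point $y$ is at distance $r$ from every vertex. As $\sigma\to\infty$,

$$U(y)=\frac{m\,e^{-r^2/(2\sigma^2)}}{1+(m-1)e^{-D^2/(2\sigma^2)}}=1+\frac{(1-1/m)D^2-r^2}{2\sigma^2}+O(\sigma^{-4}).$$

Hence $y\in K_\sigma$ for large $\sigma$ whenever $r^2<(1-1/m)D^2$. □

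The proofs of (8) and (9) only use that $f(y)\ge\max_Sf$ at every accepted point $y$. These inclusions therefore also hold for SVDD with slack variables [2], whose support vectors lie on or outside the ball.

If $X_N\subset K\subset X_N+B(0,\epsilon)$, we call $X_N$ an *$\epsilon$-sample* of the compact set $K$. In that case (2) and (8) give

$$d_H(K_\sigma,K)\le\max(\epsilon,\rho_d\,\sigma),\tag{12}$$

however large $N$ is.

### B. Main result for regular sets

We now show that the term of order $\sigma$ in (12) disappears when the boundary is regular.

**Definition 2.** A nonempty compact set $K$ is *$\tau$-regular* if, for each $b\in\partial K$, there is a unit vector $\mathbf n$ such that $K$ contains $B(b-\tau\mathbf n,\tau)$ and does not meet the interior of $B(b+\tau\mathbf n,\tau)$.

The plan is to compare $U$ with the potential of a half-space, through an energy estimate localized at $b$. In Lemmas 3–6 we take $\sigma=1$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

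Call a signed Radon measure $\nu$ *admissible* if $|\nu|(B(x,1))\le2e^2$ for all $x$. A positive measure whose convolution with $k$ equals $1$ on its support has mass at most $e^2$ in each unit ball. To see this, evaluate the convolution at a support point in the ball. Such measures, and differences of two of them, are thus admissible.

Let $g(x)\triangleq(2/\pi)^{d/4}e^{-|x|^2}$, so that $g*g=k$. For admissible $\nu$, summing over unit cubes shows that $k*\nu$ and $g*\nu$ are $C$-Lipschitz on $\mathbb R^d$ and extend to entire functions with

$$|k*\nu(x+i\xi)|+|g*\nu(x+i\xi)|\le Ce^{|\xi|^2}.\tag{13}$$

**Lemma 3** (The half-space)**.** *Let $\mathbf n$ be a unit vector and $H=\{x\mid x\cdot\mathbf n\le0\}$. There is a positive measure $\mu_0$ on $H$ whose potential $U_0=k*\mu_0$ satisfies $U_0\ge1$ on $H$ and $U_0=1$ on $\operatorname{supp}\mu_0$. Moreover, $\mu_0$ dominates $c$ times the surface measure of $\partial H$.*

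*Proof.* Apply SVDD in dimension one to the grids $\{-j/l\mid0\le j\le l^2\}$. The associated measures are admissible, so a subsequence converges vaguely, as $l\to\infty$, to a measure $\mu_1$ on $(-\infty,0]$. Their potentials converge locally uniformly to $u=k*\mu_1$. Hence $u\ge1$ on $(-\infty,0]$. Every point of $\operatorname{supp}\mu_1$ is a limit of support vectors, so $u=1$ there.

The function $u$ is analytic and tends to $0$ at $+\infty$. The zeros of $u-1$ are therefore isolated, and so are the points of $\operatorname{supp}\mu_1$ (analyticity is used similarly in [12]). Let $t_0$ be the largest of these points. Then $u(t_0)=1$, and $u$ is strictly decreasing on $[t_0,\infty)$. Since $u(0)\ge1$, we get $t_0=0$, so $\mu_1(\{0\})>0$.

Take for $\mu_0$ the product of $\mu_1$, in the direction $\mathbf n$, with $(2\pi)^{-(d-1)/2}$ times Lebesgue measure on $\partial H$. Then $U_0(x)=u(x\cdot\mathbf n)$. □

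**Lemma 4** (Local Nikolskii and Markov inequalities)**.** *Let $Q\subset\mathbb R^l$, $1\le l\le d$, be a closed axis-parallel cube of side $1$. Let $F$ be entire, real on $\mathbb R^l$, and bounded by $C$ on the polydisc of radius $8$ about the center of $Q$. For every integer $L\ge2$, every $x\in Q$ and every $\zeta\in\mathbb C^l$ with $|\zeta|\le L^{-2}$,*

$$\|F\|_{L^\infty(Q)}\le CL^{2l}\|F\|_{L^1(Q)}+Ce^{-L},\tag{14}$$

$$|F(x+\zeta)-F(x)|\le CL^2|\zeta|\,\|F\|_{L^\infty(Q)}+Ce^{-L}.\tag{15}$$

*Proof.* Let $P$ be the Taylor polynomial of $F$ of total degree $L$ at the center of $Q$. Cauchy's estimate along complex lines gives $|F-P|\le C8^{-L}\le Ce^{-2L}$ on the polydisc of radius $1$.

Markov's inequality [16] gives $\|\partial_jP\|_{L^\infty(Q)}\le2L^2\|P\|_{L^\infty(Q)}$. So $|P|$ is at least half its maximum on a subset of $Q$ of volume $cL^{-2l}$, which yields (14). Iterating Markov's inequality in the Taylor expansion at $x$ gives

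$$|P(x+\zeta)-P(x)|\le\big(e^{2L^2\sqrt l\,|\zeta|}-1\big)\|P\|_{L^\infty(Q)},$$

which yields (15). □

The next lemma shows that a slowly varying weight almost preserves the positive definiteness of $k$.

**Lemma 5** (Localized positivity)**.** *Let $L\ge L_0(d)$ be an integer, $a=L^{-4d-7}$ and $w(x)=e^{-a|x|^2}$. Every admissible $\nu$ satisfies*

$$\int w\,(k*\nu)\,d\nu\ge-Ca^{-d/2}e^{-L/2}.$$

*Proof.* Set $F=g*\nu$ and $G=g*(w\nu)$. The measure $w\nu$ is finite, so by Fubini's theorem the left side equals $\int FG\,dx$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, and let $\zeta=-ax+i\sqrt{a/2}\,Z$. Extend the dot product bilinearly to $\mathbb C^d$. For $v\in\mathbb R^d$,

$$\mathbb E\,e^{2\zeta\cdot v}=w(x+v)/w(x),\qquad g(v)\,e^{2\zeta\cdot v}=e^{\zeta\cdot\zeta}g(\zeta-v).$$

Taking $v=x'-x$, integrating against $d\nu(x')$ and using (13), we obtain

$$G(x)=w(x)\,\mathbb E\big[e^{\zeta\cdot\zeta}F(x+\zeta)\big],\qquad\big|e^{\zeta\cdot\zeta}F(x+\zeta)\big|\le Ce^{a^2|x|^2}.\tag{16}$$

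Tile $\mathbb R^d$ by unit cubes. Since $a\le1/4$, the cubes that miss $B(0,\sqrt{L/a})$ contribute to $\int|FG|$ at most

$$C\int_{|x|^2\ge L/a}e^{-3a|x|^2/4}\,dx\le Ca^{-d/2}e^{-L/2}.$$

Let $Q$ be any other cube. For large $L$, we have $|x|\le2\sqrt{L/a}$ on $Q$ and $\max_Qw\le2\min_Qw$. The event $|Z|>2\sqrt L$ has probability at most $Ce^{-L}$, and the bound in (16) is at most $C$ on $Q$. Outside this event, $|\zeta|\le3\sqrt{aL}=3L^{-2d-3}$ and $|e^{\zeta\cdot\zeta}-1|\le2|\zeta|^2$. Thus (15), followed by (14), gives on $Q$

$$|G/w-F|\le CL^{-2d-1}\|F\|_{L^\infty(Q)}+Ce^{-L}\le CL^{-1}\|F\|_{L^1(Q)}+Ce^{-L}.$$

Since $\|F\|_{L^1(Q)}\le\|F\|_{L^2(Q)}\le C$, for large $L$ we get

$$\int_QFG\ge\min_Qw\,\Big[(1-CL^{-1})\|F\|_{L^2(Q)}^2-Ce^{-L}\Big]\ge-Ce^{-L}\int_Qw.$$

Summing over the cubes completes the proof, as $\int w=(\pi/a)^{d/2}$. □

**Lemma 6** (Behavior at the boundary)**.** *There are $\delta_0,\gamma>0$, depending only on $d$, with the following property. Let $X_N$ be an $\epsilon$-sample of a $\tau$-regular set $K$, with $\delta\triangleq\epsilon+1/\tau\le\delta_0$. For every $b\in\partial K$, with normal $\mathbf n$,*

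$$|U(b)-1|\le C\delta\ln^\gamma(1/\delta),\tag{17}$$

$$\frac{d}{dt}U(b+t\mathbf n)\le-c\qquad\text{for }0\le t\le\rho_d.\tag{18}$$

*Proof.* Take $b=0$, and let $H,\mu_0,U_0$ be as in Lemma 3. The outer ball gives $x\cdot\mathbf n\le|x|^2/(2\tau)$ on $K$. The inner ball gives $\operatorname{dist}(x,K)\le|x|^2/(2\tau)$ on $H$. Now $U_0\ge1$ on $H$, $U\ge1$ on $X_N$, and both functions are $C$-Lipschitz. Therefore

$$(1-U_0)_+\le C\delta|x|^2\ \text{ on }K,\qquad(1-U)_+\le C\delta(1+|x|^2)\ \text{ on }H.\tag{19}$$

Apply Lemma 5 to $\nu=\mu-\mu_0$ with $L=\lceil2\ln(1/\delta)\rceil$. Each potential equals $1$ on the support of its own measure, so

$$\int w\,(U_0-1)\,d\mu+\int w\,(U-1)\,d\mu_0=-\int w\,(k*\nu)\,d\nu\le Ca^{-d/2}\delta.$$

By admissibility, the integrals of $(1+|x|^2)w$ against $\mu$ and $\mu_0$ are at most $Ca^{-d/2-1}$. With (19), this gives

$$\begin{aligned}\int w\,|U-1|\,d\mu_0&\le Ca^{-d/2}\delta+\int w\,(1-U_0)_+\,d\mu+2\int w\,(1-U)_+\,d\mu_0\\&\le Ca^{-d/2-1}\delta.\end{aligned}$$

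Let $Q$ be a unit cube of the hyperplane $\partial H$, centered at $0$. The last assertion of Lemma 3 gives $\|U-1\|_{L^1(Q)}\le Ca^{-d/2-1}\delta$. Applying (14) with $l=d-1$ proves (17), with $\gamma=(4d+7)(d/2+1)+2d-2$.

For (18), we first find some mass of $\mu$ well inside $H$. By admissibility, there is $T=T(d)$ such that, for every $x^*$, the mass outside $B(x^*,T)$ contributes at most $1/2$ to $U(x^*)$. If $\delta_0$ is small, then $-(T+2)\mathbf n\in K$, and some $x^*\in X_N$ lies within distance $1$ of this point. Since $U(x^*)\ge1$, we have $\mu(B(x^*,T))\ge1/2$. This ball is contained in $B(0,2T+3)\cap\{x\cdot\mathbf n\le-1\}$. Hence, for $0\le t\le\rho_d$,

$$\begin{aligned}\frac d{dt}U(t\mathbf n)&=\int(x\cdot\mathbf n-t)\,k(t\mathbf n-x)\,d\mu(x)\\&\le\frac1{2\tau}\int|x|^2k(t\mathbf n-x)\,d\mu(x)-c\ \le\ C\delta-c.\end{aligned}$$

Decreasing $\delta_0$ if necessary gives (18). □

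**Proposition 2** (Main result: Second-order accuracy)**.** *There are $C,\gamma>0$, depending only on $d$, such that for every $\epsilon$-sample $X_N$ of a $\tau$-regular set $K$ and every $\sigma>0$,*

$$d_H(K_\sigma,K)\le C\Big(\epsilon+\frac{\sigma^2}\tau\Big)\ln^\gamma\Big(2+\frac\tau\sigma\Big).\tag{20}$$

*Proof.* Rescale to $\sigma=1$ and set $\delta=\epsilon+1/\tau$. If $\delta>\delta_0$, then (20) follows from (12). So assume $\delta\le\delta_0$.

Since $X_N\subset K_\sigma$, every point of $K$ is within $\epsilon$ of $K_\sigma$. Conversely, let $y\in K_\sigma\setminus K$, let $b$ be a nearest point of $K$, and let $t=|y-b|$. The interior of $B(y,t)$ misses the inner ball at $b$. These two balls are therefore tangent, and $y=b+t\mathbf n$. By Proposition 1, $t\le\rho_d$. Lemma 6 now gives

$$1\le U(y)\le1+C\delta\ln^\gamma(1/\delta)-ct.$$

As $1/\delta\le\tau$, this bounds $t$ by the right side of (20). □

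Relation (12) guarantees accuracy of order $\epsilon$ for bandwidths up to order $\epsilon$. On regular sets, (20) keeps this accuracy, up to logarithms, for bandwidths as large as $\sqrt{\epsilon\tau}$.

### C. Further results

The exponent of $\sigma$ in (20) cannot be raised, even for a fixed convex set and arbitrarily dense data.

**Proposition 3** (Optimality of the second order)**.** *Let $K$ be the set of points within distance $\tau$ of a segment of length $\tau$. There are $c,\delta_1>0$, depending only on $d$, such that every $\epsilon$-sample of $K$ with $\epsilon/\sigma+\sigma/\tau\le\delta_1$ satisfies*

$$d_H(K_\sigma,K)\ge\frac{c\,\sigma^2}{\tau\ln^4(\tau/\sigma)}.$$

*Proof.* The set $K$ is convex and $\tau$-regular. Rescale to $\sigma=1$ and let $\eta=d_H(K_\sigma,K)$. Each $b\in\partial K$ is within $\eta$ of a point where $U\ge1$. By convexity, $b+t\mathbf n$ is at distance $t$ from $K$, so $U(b+t\mathbf n)<1$ for $t>\eta$. Since $U$ is $C$-Lipschitz,

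$$|U-1|\le C\eta\quad\text{on }\partial K.\tag{21}$$

Write the segment as $\{s\mathbf e_1-\tau\mathbf e_2\mid-\tau\le s\le0\}$, with $\mathbf e_1,\mathbf e_2$ orthonormal. Then $s\mathbf e_1\in\partial K$ for $s\in[-1,0]$. Set $L=\lceil2\ln\tau\rceil$ and $h=L^{-2}$. Applying (15) to $s\mapsto U(s\mathbf e_1)-1$ on $[-1,0]$ gives

$$U(h\mathbf e_1)\ge1-C\eta-C\tau^{-2}.$$

The distance from $h\mathbf e_1$ to $K$ is $\sqrt{\tau^2+h^2}-\tau$, which lies in $[h^2/(3\tau),1]$. Using (18) and (21) at the nearest point of $K$, we get

$$U(h\mathbf e_1)\le1+C\eta-cL^{-4}/\tau.$$

Thus $C\eta\ge cL^{-4}/\tau-C\tau^{-2}$. Since $\tau\ge1/\delta_1$, the claim follows for small $\delta_1$. □

## IV. Application to detection of transportation modes

In [1], cars and bikes are distinguished in the speed–acceleration plane, with datasets of about $500$ and $15000$ points. Dividing each coordinate by its bandwidth reduces this setting to $d=2$ and $\sigma=1$. By Lemma 2d), regular polygons are worst-case datasets, and $\rho_{2,N}^2$ is the positive root of

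$$\frac1N\sum_{j=1}^Ne^{z\cos(2\pi j/N)}=e^{z/2}.$$

In the limit, $\rho_2^2$ is the positive root of $I_0(z)=e^{z/2}$. Table I lists rounded values.

TABLE I: Largest distance from an accepted point to planar data, in bandwidths

| $N$ | 3 | 4 | 500 | 15000 | $\to\infty$ |
|---|---|---|---|---|---|
| Bound $\sqrt{2\ln N}$ of [1] | 1.482 | 1.665 | 3.526 | 4.385 | $\infty$ |
| Optimal value $\rho_{2,N}$ | 1.418 | 1.561 | 1.648 | 1.648 | 1.648 |

A mode is therefore ruled out as soon as the test trajectory is more than $1.65$ bandwidths away from its training data, whatever the length of the training record.

## V. Conclusion and perspectives

We have determined the optimal constants in both parts of the set-consistency theorem of [1]. On sets with a rolling ball condition, we have also shown that the error due to the bandwidth is quadratic, up to logarithmic factors. The logarithmic exponents in Propositions 2 and 3 do not match, and we have not tried to optimize them. It remains open whether smoother boundaries give orders higher than two, and whether spherical data are also extremal for the Laplacian kernel.

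## References

[1] P.-C. Aubin-Frankowski and N. Petit. Data-driven approximation of differential inclusions and application to detection of transportation modes. In *European Control Conference*, 2020.

[2] D. M. J. Tax and R. P. W. Duin. Support vector data description. *Machine Learning*, 54(1):45–66, 2004.

[3] B. Schölkopf, J. C. Platt, J. Shawe-Taylor, A. J. Smola, and R. C. Williamson. Estimating the support of a high-dimensional distribution. *Neural Computation*, 13(7):1443–1471, 2001.

[4] R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *Journal of Machine Learning Research*, 7:817–854, 2006.

[5] E. De Vito, L. Rosasco, and A. Toigo. Learning sets with separating kernels. arXiv:1204.3573, 2012.

[6] M. T. Vu, F. Bachoc, and E. Pauwels. Rate of convergence for geometric inference based on the empirical Christoffel function. *ESAIM: Probability and Statistics*, 26:171–207, 2022.

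[7] E. Aamari, C. Aaron, and C. Levrard. Minimax boundary estimation and estimation with boundary. arXiv:2108.03135, 2021.

[8] J. Liu, I. Tabbara, H. Sibai, and E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026.

[9] T. Ugaheri. On the general potential and capacity. *Japanese Journal of Mathematics*, 20:37–43, 1950.

[10] G. Zickert and C. E. Yarman. Gaussian mixture model decomposition of multivariate signals. arXiv:1909.00367, 2019.

[11] R. J. Adler and G. Samorodnitsky. Climbing down Gaussian peaks. arXiv:1501.07151, 2015.

[12] A. Chakrabarty and G. Samorodnitsky. Asymptotic behaviour of high Gaussian minima. arXiv:1605.03064, 2016.

[13] H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society*, 20(1):99–148, 2007.

[14] D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28:239–251, 1974.

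[15] S. Borodachov, P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff, and M. Stoyanova. Energy bounds for weighted spherical codes and designs via linear programming. arXiv:2403.07457, 2024.

[16] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
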